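# A SHORT PROOF OF STRONG CONVERGENCE FOR STATIONARY MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

Consider a stationary Markov decision process with finitely many states, compact action sets, continuous rewards and transitions, and any discount factor $\alpha>0$. Suppose that its relative values converge and that its infinite horizon optimal policy is unique, with transition matrix $P$. The theorem of Morton and Wecker says that the error at horizon $n$ is $O((\alpha\lambda)^n)$ for every $\lambda>r(P)$, the modulus of the subdominant eigenvalue of $P$. We prove this from one identity between opportunity costs and one telescoping series, without forming any product of different transition matrices. The same identity gives the rate for policies when the action sets are finite, or when the optimum is interior, smooth and nondegenerate. For $\alpha\le 1$, though not for general $\alpha$, the convergence hypothesis can be replaced by solvability of the infinite horizon equation.

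## 1. Introduction

This paper concerns the speed at which the solution of an $n$-period Markov decision problem settles down as $n$ grows. Decisions depend only on differences in value between states. These relative values can converge much faster than the discount factor suggests, because the controlled chain forgets its starting state.

Morton and Wecker [8, Corollary 9.1] identified the rate as $\alpha r(P)$ for a convergent stationary problem with a unique optimal policy. They enclose successive value differences between two products of transition matrices. To control these products they use outer and inner diameters, strong ergodicity and the Hajnal measure. Bray [3] showed that their argument is incomplete and supplied a new proof, which is the closest earlier work.¹

With finite action sets the optimal policy is reached after finitely many steps, and the recursion is linear from then on. Lee [7] gives a recent account of the discounted case. Mustafin et al. [9], [10] obtain contraction estimates for finite action sets under ergodicity assumptions. The difficulty with compact action sets is that the policy may change forever. Akian, Gaubert and Nussbaum [1] bound convergence rates within a general theory of semidifferentiable nonexpansive maps, but for $\alpha>1$ the dynamic programming operator need not be nonexpansive.

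Our proof looks at a single period. We let the finite and infinite horizon problems exchange their optimal policies, and add the two resulting losses. The rewards cancel, leaving identity (3) below. The first loss controls the policy, and the second measures how far the recursion is from being linear. A series in the powers of $P$ then gives a quantity that eventually shrinks by the factor $\alpha\lambda$ in every period. The argument needs no nonhomogeneous chains, blocks of periods, ergodic coefficients, Jordan form, envelope theorem or implicit differentiation. It is the same for every $\alpha>0$.

The ingredients have classical sources, and our contribution is to reduce the theorem to them. Identity (3) is the usual two-sided comparison of dynamic programming [8], [9], [13] with its slack retained. Its use for the policy rate is the quadratic growth argument of perturbation analysis [2]. The series is a Lyapunov norm of a familiar kind; compare [7], [12]. Linearizing a maximum and reading the rate from the linear part are the ideas behind the theorems of Danskin [4] and Ostrowski [11, §10.1]. None of these results is assumed below.

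The model is set out in §2. The rate for relative values is proved in §3 and the rate for policies in §4, which completes the proof of the Morton–Wecker theorem. Two supplements follow: §5 examines the convergence hypothesis, and §6 recovers the bounds on $r(P)$ that accompany the theorem in [8]. The nonstationary results of [8] are not treated.

¹ Only the abstract and opening of [3] were available to me. I therefore cannot compare the two proofs line by line, and individual steps may coincide.

## 2. The Model

This section describes the stationary case of the model in [8] and fixes notation.

1. The states are $1,\dots,N$, with $N\ge2$. In state $i$ an action $a$ is chosen from a nonempty compact set $Z(i)\subset R^m$. The reward $q_i(a)$ and the row of transition probabilities $P_i(a)$ are continuous in $a$. A policy $z\in Z=\prod_i Z(i)$ has reward vector $q(z)$ and transition matrix $P(z)$.

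2. We write $|x|$ for the max norm, $\mathbf 1$ for the vector of ones, and $\|x\|=\max_i x(i)-\min_i x(i)$ for the span. Inequalities between vectors are componentwise. If $x(N)=0$, then $|x|\le\|x\|$.

3. The discount factor satisfies $0<\alpha<\infty$. Put
$$T_zv=q(z)+\alpha P(z)v,\qquad Tv=\max_{z\in Z}T_zv .$$
Since $Z$ is a product, one policy attains all components of the maximum. The map $T$ is monotone and $T(v+t\mathbf 1)=Tv+\alpha t\mathbf 1$. Hence every component of $Tu-Tv$ lies between $\alpha\min(u-v)$ and $\alpha\max(u-v)$. In particular $T$ is continuous.

4. The finite horizon values are given by $v_{n+1}=Tv_n$, with $v_0$ arbitrary ($v_0=0$ in [8]). The relative values are $\dot v_n=v_n-v_n(N)\mathbf 1$. Let $z_n$ be any policy attaining $Tv_n$, or equivalently $T\dot v_n$, and let $P_n=P(z_n)$.

5. The infinite horizon equation, for a vector $v^*$ and a scalar $g$, is
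$$Tv^*=v^*+g\mathbf 1,\qquad v^*(N)=0. \tag{1}$$
If $\dot v_n$ converges, its limit solves (1), because $T\dot v_n-\dot v_{n+1}$ is always a multiple of $\mathbf 1$. Given $v^*$, a policy $z^*$ is *optimal* if $T_{z^*}v^*=Tv^*$. We write $P=P(z^*)$ and $e_n=\dot v_n-v^*$.

6. The *subradius* $r(P)$ is the largest modulus among the eigenvalues of $P$ that remain when one copy of the eigenvalue 1 is removed.

## 3. Opportunity Costs and Strong Convergence

We first attach a series to a transition matrix $P$. Theorem 1 then uses it to measure the error $e_n$.

DEFINITION 1. For a fixed $\lambda>r(P)$, let $L(x)=\sum_{k\ge0}\lambda^{-k}\|P^kx\|$.

LEMMA. *$L$ is a seminorm that vanishes on $\mathbf 1$, and for some constant $C$,*
$$\|x\|\le L(x)\le C\|x\|,\qquad L(Px)=\lambda L(x)-\lambda\|x\|. \tag{2}$$

PROOF. The span is a norm on $R^N$ modulo constant vectors, and $P$ induces a linear map $B$ on this space. In a basis starting with $\mathbf 1$, the matrix $P$ is block triangular with diagonal blocks $1$ and $B$. So $B$ has spectral radius $r(P)$. By Cramer's rule, $(I-sB)^{-1}$ is analytic for complex $s$ with $|s|\,r(P)<1$. Its Taylor series $\sum s^kB^k$ (the transform used by Howard [6]) therefore converges absolutely at $s=1/\lambda$. Take $C=\sum\lambda^{-k}\|B^k\|$, in the operator norm.

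Each term of $L$ is a seminorm that vanishes on $\mathbf 1$, and the first term is $\|x\|$. Shifting the index gives the equality in (2). Q.E.D.

DEFINITION 2. The *opportunity costs* of using $z$ in the infinite horizon problem, and of using $z^*$ in the finite horizon problem, each for one period, are
$$c(z)=Tv^*-T_zv^*\ge0,\qquad d_n=T\dot v_n-T_{z^*}\dot v_n\ge0 .$$

THEOREM 1 (Morton and Wecker). *Suppose that $\dot v_n\to v^*$ and that the optimal policy $z^*$ is unique. Then $z_n\to z^*$, and*
$$|\dot v_n-v^*|=O((\alpha\lambda)^n)\quad\text{for every }\lambda>r(P).$$

PROOF. Add the two costs, using $Tv^*=T_{z^*}v^*$ and $T\dot v_n=T_{z_n}\dot v_n$. The rewards cancel, and
$$c(z_n)+d_n=\alpha(P_n-P)e_n. \tag{3}$$
Both terms on the left are nonnegative, so each is at most the right side.

Since $e_n\to0$, it follows that $c(z_n)\to0$. The function $c$ is continuous on the compact set $Z$ and vanishes only at $z^*$, so $z_n\to z^*$. Thus $\varepsilon_n=\max_i\sum_j|P_n(i,j)-P(i,j)|$ tends to $0$. For the other term, (3) gives $\|d_n\|\le\alpha\varepsilon_n\|e_n\|$.

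By (1), $e_{n+1}$ differs by a constant vector from $T\dot v_n-Tv^*=\alpha Pe_n+d_n$. Hence, by (2),
$$L(e_{n+1})\le\alpha L(Pe_n)+C\|d_n\|\le\alpha\lambda L(e_n)-\alpha(\lambda-C\varepsilon_n)\|e_n\| .$$
For all large $n$ we have $C\varepsilon_n\le\lambda$, and so $L(e_{n+1})\le\alpha\lambda L(e_n)$. Therefore $|e_n|\le\|e_n\|\le L(e_n)=O((\alpha\lambda)^n)$. Q.E.D.

REMARK. Uniqueness served only to show that $z_n\to z^*$. One may instead define the infinite horizon policy as $\lim z_n$ and assume that this limit exists, as in item 8 of the model in [8]. The limit is then optimal by continuity, and Theorems 1 and 2 hold with the same proofs.

## 4. Policy Convergence

The rate for policies also comes from (3). The restrictions in (a) and (b) below correspond to those of Theorems 6 and 5 of [8]. When $m>1$, we read the nonvanishing second derivative required there as a nonsingular one, since the proof in [8] inverts it.

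Component $i$ of $c(z)$ depends only on the action $a=z(i)$, and we denote it by $c_i(a)$.

THEOREM 2. *Assume the hypotheses of Theorem 1, and fix a state $i$.*

(a) *If $Z(i)$ is finite, then $z_n(i)$ is an optimal action whenever $\alpha\|e_n\|$ is smaller than every positive value of $c_i$. In particular this holds for all large $n$.*

(b) *Suppose that $z^*(i)$ is interior to $Z(i)$, that $q_i(\cdot)$ and $P_i(\cdot)$ are twice differentiable there, and that the Hessian of $q_i(\cdot)+\alpha P_i(\cdot)v^*$ is nonsingular there. Then $|z_n(i)-z^*(i)|=O(\|e_n\|)$, which is $O((\alpha\lambda)^n)$ for every $\lambda>r(P)$.*

PROOF. (a) Two averages of the components of $e_n$ differ by at most $\|e_n\|$. So (3) gives $c_i(z_n(i))\le\alpha\|e_n\|$, which forces $c_i(z_n(i))=0$.

(b) The function $c_i$ has an interior minimum, equal to $0$, at $z^*(i)$. Its gradient there is zero, and its Hessian, being nonsingular, is positive definite. Put $t_n=|z_n(i)-z^*(i)|$, so that $t_n\to0$. There are constants $\gamma,K>0$ such that, for large $n$,
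$$\gamma t_n^2\le c_i(z_n(i))\le\alpha\,[P_i(z_n(i))-P_i(z^*(i))]\,e_n\le Kt_n\|e_n\| .$$
The three inequalities follow in turn from Taylor's formula, from (3), and from the differentiability of $P_i(\cdot)$. Hence $t_n\le(K/\gamma)\|e_n\|$. Q.E.D.

## 5. The Infinite Horizon Equation and the Convergence Hypothesis

Corollary 9.1 of [8] assumes convergence, although the abstract of that paper does not mention the assumption. We show that for $\alpha\le1$ a solution of (1) is enough, and then give an example with $\alpha>1$ in which it is not. Related convergence results appear in [1] and, for finite action sets, in [10].

THEOREM 3. *Let $\alpha\le1$, and let $v^*$ be a solution of (1) whose optimal policy is unique. Then $|\dot v_n-v^*|=O((\alpha\lambda)^n)$ for every $\lambda>r(P)$.*

PROOF. Item 3 of the model gives $\|e_n\|\le\alpha^n\|e_0\|$. If $r(P)=1$, this already implies the bound. If $\alpha<1$, it shows that Theorem 1 applies. It remains to prove that $\|e_n\|\to0$ when $\alpha=1$ and $r(P)<1$.

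The vectors $x_n=v_n-v^*-ng\mathbf 1$ satisfy $x_{n+1}=F(x_n)$, where
$$F(x)=\max_z\{P(z)x-c(z)\},\qquad Px\le F(x)\le(\max x)\mathbf 1 .$$
So $\max x_n$ decreases to a limit $M$, and $\min x_n$ increases to a limit $M'$. Let $y$ be an accumulation point of $(x_n)$. Every $F^k(y)$ is also an accumulation point, and so has maximum $M$ and minimum $M'$.

We claim that $F^k(y)(i)=M$ implies $(P^ky)(i)=M$. This is clear for $k=0$. If $F^{k+1}(y)(i)=M$, the maximizing action at $i$ must have zero opportunity cost and must lead only to states $j$ with $F^k(y)(j)=M$. By uniqueness that action is $z^*(i)$, and the claim follows by induction.

Thus $\max P^ky\ge M$. Also $P^ky\le F^k(y)$, so $\min P^ky\le M'$. Hence $M-M'\le\|P^ky\|$, which tends to $0$ by the Lemma because $r(P)<1$. Therefore $\|e_n\|=\|x_n\|\to0$. Q.E.D.

EXAMPLE. Let $N=2$, $\alpha=4$ and $v_0=0$. Describe an action by its reward and its probability of leading to state 1. State 1 has the actions $(0,0)$ and $(8,\tfrac12)$, and state 2 has the actions $(11,\tfrac12)$ and $(15,1)$. Then $y_n=\dot v_n(1)$ satisfies
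$$y_{n+1}=\max\{0,\ 8+2y_n\}-\max\{11+2y_n,\ 15+4y_n\}.$$
The right side is nonincreasing in $y_n$, and its only fixed point is $-3$. At that point the unique optimal policy uses probability $\tfrac12$ in both states, so $r(P)=0$. Nevertheless $y_n=-3+(-1)^n(2^n+2)$ diverges.

REMARK. The abstract of [8] also asserts divergence when $\alpha r(P)>1$. That assertion is not part of Corollary 9.1, and it needs a qualification. With a single policy, zero rewards and $v_0=0$, all relative values vanish, whatever $\alpha$ and $P$ may be.

## 6. The Subradius and the Hajnal Measure

Ergodic coefficients played no part above, but they give convenient bounds on $r(P)$. The Lemma also yields Theorem 9 and Corollary 9.2 of [8], which state these bounds.

DEFINITION 3. The Hajnal measure [5] and the outer measure [8] of a transition matrix $Q$ are
$$h(Q)=\max_{i,l}\sum_j(Q_{ij}-Q_{lj})^+,\qquad x^U(Q)=1-\sum_j\min_lQ_{lj}.$$

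THEOREM 4. *For every transition matrix $P$ and every $k\ge1$,*
$$r(P)\le h(P^k)^{1/k}\le x^U(P^k)^{1/k},$$
*and both bounds tend to $r(P)$ as $k\to\infty$.*

PROOF. Let $Q=P^k$. If $\min x=0$, then $(Qx)(i)-(Qx)(l)\le h(Q)\|x\|$ for all $i$ and $l$. Hence $r(P)^k\le\|B^k\|\le h(Q)$, with $B$ as in the Lemma.

For every $i$ we have $x^U(Q)=\sum_j(Q_{ij}-\min_lQ_{lj})$. This gives $h(Q)\le x^U(Q)$. It also shows that $x^U(Q)$ is at most the sum of the spans of the columns of $P^k$. By (2), applied to the unit vectors, each of these spans is at most $C\lambda^k$. So $x^U(P^k)\le NC\lambda^k$. Take $k$th roots, let $k\to\infty$, and then let $\lambda\downarrow r(P)$. Q.E.D.
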